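# A short proof of the error bound for reshaped kernel mean embeddings of Markov time series

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the main theorem of Sun, Duan, Gong and Wang (2019), which bounds the error of a low-rank kernel mean embedding computed from one Markov trajectory. The theorem rests on a Bernstein inequality for dependent random matrices. We prove that inequality directly, by a backward recursion that passes each conditional variance to the preceding time step. The only trace inequality needed is the Golden–Thompson inequality for two matrices. The proof covers nonreversible chains, all initial distributions and all sample sizes, and it loses no logarithmic factor. It also gives explicit constants and removes the mixing time from inside the logarithm.

## 1 Introduction

A Markov process on a large state space can often be described by a transition density of small rank. Sun, Duan, Gong and Wang [SDGW19] use this structure for estimation. They average feature matrices along a trajectory and truncate the singular value decomposition of the average, a procedure they call kernel mean embedding (KME) reshaping. Their Theorem 1 bounds its error in terms of the rank, the mixing time and a stationary variance $\bar\lambda$.

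The truncation is easy to analyze. The hard part is the concentration of the average. A martingale argument produces variances *conditional on the current state*, and these can be much larger than $\bar\lambda$, even after a fixed number of mixing times.

Our approach is to leave the conditional variance inside the matrix exponential. When we integrate out the last observation, we pay only for the stationary mean of its variance term, and add the remainder to the function observed one step earlier. This gives the recursion

$$G_{k-1}=F+(Q-\nu)(G_k+G_k^2),$$

where $F$ is the summand, $Q$ is the kernel of a subsampled chain and $\nu$ is its invariant law. Since $Q-\nu$ is a contraction, $G_k$ is never more than twice as large as $F$.

The paper makes two contributions:

1. *A short, complete proof of the reshaping bound.* Theorem 1 contains [SDGW19, Theorem 1] under the same hypotheses. Its proof uses three short lemmas and quotes no concentration inequality.
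2. *A distortion bound with no condition number.* As a by-product, Theorem 2 recovers [SDGW19, Theorems 2 and 3] and removes the condition number from the first of them.

**Related Work.** The proof in [SDGW19] subsamples the chain and applies the matrix Freedman inequality [Tro11]. To control the bias and the conditional variance at accuracy $\epsilon$, it spaces the samples by the time needed to mix to within $\min\{\epsilon/(2K_{\max}),\bar\lambda/K_{\max}^2\}$. For $\epsilon\asymp n^{-1/2}$ this time can be of order $t_{mix}\log n$. Inverting the tail bound proved there therefore leaves a factor $\sqrt{\log n}$ that is absent from the stated theorem. Our spacing is $5t_{mix}+1$ at every accuracy.

The shortest route we know to the stated rate applies the matrix Bernstein inequality of Neeman, Shi and Ward [NSW24] to a subsampled chain, and then removes the assumption of a stationary start. That inequality begins with the multi-matrix Golden–Thompson inequality [SBT17, GLSS18], which is proved by complex interpolation. It continues with an analysis of transfer operators on a lifted Hilbert space. Peng, Xin and Zhang [PXZ25] obtain a sharper bound in terms of the long-run variance, using [NSW24] as one ingredient. So the concentration rate below is known, and our contribution is its proof.

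Kachaiev [Kac26] shortens the operator analysis for the Hoeffding inequality of [NSW24], and Zanetti [Zan26] proves Hoeffding-type bounds for inhomogeneous chains. Their main matrix results still use the multi-matrix inequality. Hoeffding bounds are also too weak here, because they replace $\bar\lambda$ by $K_{\max}^2$. For indicator features of $N$ equally likely cells, these quantities are $1/N$ and $1$.

Several of our ingredients are borrowed. Lemma 1 is a version of the one-step estimate behind the matrix Freedman inequality, and its proof follows Oliveira's use of Golden–Thompson [Oli09]. Lemma 2 is the Schur test; compare [PXZ25, Lemma 4.4]. The subsampling and the truncation step follow [SDGW19]. The recursion is a quadratic matrix analogue of the multiplicative Poisson equation [KM03]. For scalar sums, conditional variances are fed back into the argument in [JO10] and [DMNSS23], and repeated centering appears in [Lez98]. Zanetti [Zan26] adapts the methods of [Lez98] and [JO10] to matrices, with worst-case variance proxies.

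**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The chain $\{X_t\}$ on $\Omega$ has transition kernel $T$ with density $p(y|x)$, and invariant density $\pi$. We put $p(x,y)=\pi(x)p(y|x)$ and

$$t_{mix}=\min\Big\{t\ge1:\ \sup_{x,A}|T^t(x,A)-\pi(A)|\le\tfrac14\Big\}.$$

For a kernel $Q$ and a measure $\nu$, we write $QH(z)=\int H(z')Q(z,dz')$ and $\nu H=\int H\,d\nu$. The variation measure of a signed measure $\eta$ is $|\eta|$.

## 2 The Error of KME Reshaping

We recall the setting of [SDGW19].

**Assumption 1.** The transition density has the form $p(y|x)=\sum_{k=1}^r\sigma_ku_k(x)v_k(y)$ for real functions $u_k,v_k$ on $\Omega$.

Let $\Phi,\tilde\Phi:\Omega\to\mathbb R^N$ be feature maps. The kernels $K(x,y)=\Phi(x)^T\Phi(y)$ and $\tilde K(x,y)=\tilde\Phi(x)^T\tilde\Phi(y)$ have reproducing kernel Hilbert spaces $\mathcal H$ and $\tilde{\mathcal H}$. Their tensor product is denoted by $\mathcal H\times\tilde{\mathcal H}$. The object to be estimated is

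$$\mu_p(x,y)=\int K(x,u)\tilde K(y,v)p(u,v)\,du\,dv=\Phi(x)^TP\tilde\Phi(y),$$

where $P=\int\Phi(u)\tilde\Phi(v)^Tp(u,v)\,du\,dv$.

> **Algorithm 1** (KME reshaping, from [SDGW19]).
> **Input:** $X_1,\dots,X_{n+1}$ and $r$.
> 1. Form $\hat P=\frac1n\sum_{t=1}^n\Phi(X_t)\tilde\Phi(X_{t+1})^T$.
> 2. Obtain $\tilde P$ by keeping the $r$ leading terms of an SVD of $\hat P$.
>
> **Output:** $\hat\mu_p(x,y)=\Phi(x)^T\tilde P\tilde\Phi(y)$.

With $(X,Y)\sim p(x,y)$, define

$$V_1=\mathbb E[\tilde K(Y,Y)\Phi(X)\Phi(X)^T],\qquad V_2=\mathbb E[K(X,X)\tilde\Phi(Y)\tilde\Phi(Y)^T].$$

Let $\bar\lambda=\max\{\|V_1\|,\|V_2\|\}$ and $K_{\max}=\sup_x\max\{K(x,x),\tilde K(x,x)\}$. We take $t_{mix}<\infty$ and $0<K_{\max}<\infty$, since otherwise there is nothing to prove.

**Theorem 1 (Reshaping error).** *Suppose Assumption 1 holds, and let $X_1$ have any distribution. For $n\ge1$ and $\delta\in(0,1)$, set*

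$$\varepsilon=10\sqrt{\frac{t_{mix}\bar\lambda\log(4N/\delta)}{n}}+\frac{48\,t_{mix}K_{\max}\log(4N/\delta)}{n}.$$

*With probability at least $1-\delta$, we have $\|\hat P-P\|\le\varepsilon$ and*

$$\|\mu_p-\hat\mu_p\|_{\mathcal H\times\tilde{\mathcal H}}=\|P-\tilde P\|_F\le2\sqrt{2r}\,\varepsilon .$$

Since $\log(4N/\delta)\le2\log(2t_{mix}N/\delta)$, the right side is at most

$$C\sqrt r\left(\sqrt{\frac{t_{mix}\bar\lambda\log(2t_{mix}N/\delta)}{n}}+\frac{t_{mix}K_{\max}\log(2t_{mix}N/\delta)}{3n}\right)$$

with $C=815$. This is the bound stated in [SDGW19, Theorem 1].

The proof is in Appendix A. It is simpler than the earlier arguments in three ways:

1. **One induction handles the dependence.** The linear term of the recursion absorbs the bias, and the quadratic term absorbs the conditional variance. There is no quadratic variation to estimate and no implicit equation for the accuracy to solve.
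2. **The tools are classical.** We need no multi-matrix trace inequality, operator perturbation theory, Lieb concavity theorem or matrix Freedman inequality.
3. **The initial law needs no separate argument.** It enters only at the end of the induction, through a matrix of norm at most $1/2$.

## 3 Consequences for State Embeddings

The same event controls the state embedding of [SDGW19], under the additional hypotheses made there.

**Assumption 2.** The function $p(\cdot|\cdot)$ lies in $\mathcal H\times\tilde{\mathcal H}$. The features $\Phi_i$ are orthogonal in $L^2(\pi)$, with squared norms $\rho_1\ge\dots\ge\rho_N>0$. The features $\tilde\Phi_i$ are orthogonal in $L^2$, with squared norms $\tilde\rho_1\ge\dots\ge\tilde\rho_N>0$.

Put $\Lambda=\mathrm{diag}(\rho_i)$ and $\tilde\Lambda=\mathrm{diag}(\tilde\rho_i)$. The normalized features are $\Upsilon=\Lambda^{-1/2}\Phi$ and $\tilde\Upsilon=\tilde\Lambda^{-1/2}\tilde\Phi$, and we set $L_{\max}=\sup_x\|\Upsilon(x)\|^2$. Let $\tilde R=\hat U\hat\Sigma\hat V^T$ be the rank-$r$ truncated SVD of $\hat R=\Lambda^{-1/2}\hat P\tilde\Lambda^{-1/2}$. The estimated embedding and transition density are

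$$\hat\Psi(x)=\hat\Sigma\hat U^T\Upsilon(x),\qquad\hat p(y|x)=\Upsilon(x)^T\tilde R\,\tilde\Upsilon(y).$$

**Theorem 2 (Distortion and density error).** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$\sup_{x,z}\Big|\,\|p(\cdot|x)-p(\cdot|z)\|_{L^2}-\|\hat\Psi(x)-\hat\Psi(z)\|\,\Big|\le4\sqrt{\frac{L_{\max}}{\rho_N\tilde\rho_N}}\;\varepsilon$$

*and*

$$\|p(\cdot|\cdot)-\hat p(\cdot|\cdot)\|_{L^2(\pi)\times L^2}\le2\sqrt{\frac{2r}{\rho_N\tilde\rho_N}}\;\varepsilon .$$

The proof, in Appendix B, compares distances without comparing singular vectors. This is why no condition number appears.

**Summary and Future Work.** The reshaping bound follows from the two-matrix Golden–Thompson inequality and one recursion. The recursion needs contraction in the supremum norm, which a finite mixing time provides. We do not know whether a similar argument works under an $L^2$ spectral gap alone.

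# Appendices

## A Proofs for Section 2

We use three textbook facts [Bha97]. In the first two, $A$ and $B$ are real symmetric matrices.

- *Golden–Thompson:* $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.
- *Weyl monotonicity:* if $A\preceq B$, then $\lambda_i(A)\le\lambda_i(B)$ for all $i$, and hence $\operatorname{tr}e^A\le\operatorname{tr}e^B$.
- *Eckart–Young–Mirsky:* a rank-$r$ truncated SVD is a best spectral-norm approximation of rank at most $r$.

### A.1 Technical Lemmas

**Lemma 1.** *Let $A$ be a fixed symmetric matrix, and let $Y$ be a random symmetric matrix with $\|Y\|\le\frac12$. Then*

$$\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}e^{A+\mathbb E(Y+Y^2)}.$$

*Proof.* Put $W=\mathbb E(Y^2)$ and $\Delta=Y-\mathbb EY-W$. Since $0\preceq W\preceq\frac14I$, we have

$$\Delta\preceq I,\qquad\mathbb E\Delta=-W,\qquad\mathbb E(\Delta^2)=W-(\mathbb EY)^2+W^2\preceq\tfrac54W.$$

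For $x\le1$ we have $e^x\le1+x+(e-2)x^2\le1+x+\frac45x^2$. Applying this to the eigenvalues of $\Delta$ gives $\mathbb Ee^\Delta\preceq I-W+W=I$. By Golden–Thompson,

$$\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}\big(e^{A+\mathbb EY+W}\,\mathbb Ee^{\Delta}\big)\le\operatorname{tr}e^{A+\mathbb EY+W}.\qquad\square$$

In the next two lemmas, $Q$ is a Markov kernel on a space $\mathcal Z$. It has an invariant probability measure $\nu$, and

$$|Q(z,\cdot)-\nu|(\mathcal Z)\le\tfrac1{32}\quad\text{for all }z.\tag{1}$$

For a bounded measurable function $H$ from $\mathcal Z$ to the symmetric $q\times q$ matrices, define $DH=QH-\nu H$ and the seminorms

$$\|H\|_\infty=\sup_z\|H(z)\|,\qquad\|H\|_\nu=\sup_{\|u\|=1}\Big(\int\|Hu\|^2d\nu\Big)^{1/2}=\|\nu(H^2)\|^{1/2}.$$

A statement about $\|\cdot\|_*$ is meant for both seminorms. The definitions give $\|H^2\|_*\le\|H\|_\infty\|H\|_*$.

**Lemma 2.** *Under (1), $\|DH\|_*\le\frac14\|H\|_*$.*

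*Proof.* The measure $|Q(z,\cdot)-\nu|$ has mass at most $\frac1{32}$ and is dominated by $Q(z,\cdot)+\nu$. For a unit vector $u$, Cauchy–Schwarz gives

$$\|DH(z)u\|^2\le\frac1{32}\int\|H(z')u\|^2\,\big(Q(z,dz')+\nu(dz')\big).$$

The right side is at most $\frac1{16}\|H\|_\infty^2$. Since $\nu Q=\nu$, its integral against $\nu(dz)$ is at most $\frac1{16}\|H\|_\nu^2$. $\square$

The next lemma contains the main idea.

**Lemma 3.** *Under (1), let $Z_1,\dots,Z_m$ be a Markov chain with kernel $Q$ and any initial law. If $\nu F=0$ and $\|F\|_\infty\le\frac14$, then*

$$\mathbb E\operatorname{tr}\exp\Big(\sum_{k=1}^mF(Z_k)\Big)\le2q\exp\big(4(m-1)\|F\|_\nu^2\big).$$

*Proof.* Define $G_m=F$ and, for $k=m,\dots,2$,

$$G_{k-1}=F+D(G_k+G_k^2).$$

Each $G_k$ has symmetric values, and $\nu G_k=0$ because $\nu D=0$.

We claim that $\|G_k\|_*\le2\|F\|_*$ for every $k$. This is clear for $k=m$. If it holds for $k$, then $\|G_k\|_\infty\le\frac12$, and Lemma 2 gives

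$$\|G_{k-1}\|_*\le\|F\|_*+\tfrac14\cdot\tfrac32\|G_k\|_*\le2\|F\|_*.$$

This proves the claim. Together with the recursion, it yields

$$Q(G_k+G_k^2)=G_{k-1}-F+\nu(G_k^2)\preceq G_{k-1}-F+4\|F\|_\nu^2\,I.\tag{2}$$

Now put

$$a_k=\mathbb E\operatorname{tr}\exp\Big(\sum_{i<k}F(Z_i)+G_k(Z_k)\Big).$$

For $k\ge2$, condition on $Z_1,\dots,Z_{k-1}$ and apply Lemma 1 with $Y=G_k(Z_k)$. By (2) and Weyl monotonicity,

$$a_k\le\mathbb E\operatorname{tr}\exp\Big(\sum_{i<k}F(Z_i)+Q(G_k+G_k^2)(Z_{k-1})\Big)\le e^{4\|F\|_\nu^2}\,a_{k-1}.$$

The quantity to be bounded is $a_m$, and $a_1\le qe^{1/2}\le2q$. $\square$

### A.2 Proof of Theorem 1

*Step 1: Subsampling.* The pairs $Z_t=(X_t,X_{t+1})$ form a Markov chain whose invariant law $\nu$ has density $p(x,y)$. Let $Q$ be its $s$-step kernel, where $s=5t_{mix}+1\le6t_{mix}$. We check (1).

Write $\Pi f=\int f(x)\pi(x)dx$. On bounded functions with the supremum norm, $T^{t_{mix}}-\Pi$ has norm at most $\frac12$. Since $T\Pi=\Pi T=\Pi^2=\Pi$, the operator $T^{s-1}-\Pi=(T^{t_{mix}}-\Pi)^5$ has norm at most $\frac1{32}$. For a bounded function $h$ on $\Omega^2$, put $\bar h(x)=\int h(x,y)p(y|x)dy$. Then

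$$|Qh(x,y)-\nu h|=|(T^{s-1}-\Pi)\bar h(y)|\le\tfrac1{32}\sup|h|,$$

which is (1).

*Step 2: Concentration.* Define the symmetric $2N\times2N$ matrices

$$H(x,y)=\begin{pmatrix}0&\Phi(x)\tilde\Phi(y)^T\\ \tilde\Phi(y)\Phi(x)^T&0\end{pmatrix},\qquad F=H-\nu H.$$

We have $\|H\|_\infty\le K_{\max}$ and $\nu(F^2)\preceq\nu(H^2)=\mathrm{diag}(V_1,V_2)$. Hence $\|F\|_\infty\le2K_{\max}$ and $\|F\|_\nu^2\le\bar\lambda$.

For $j=1,\dots,s$, let $S_j$ be the sum of $F(Z_t)$ over $1\le t\le n$ with $t\equiv j\pmod s$. The largest eigenvalue of a block matrix of the above form is the norm of its off-diagonal block. Therefore

$$n\|\hat P-P\|=\lambda_{\max}\Big(\sum_jS_j\Big)\le\sum_j\lambda_{\max}(S_j).$$

Each $S_j$ is a sum of at most $1+n/s$ terms along a chain with kernel $Q$. Let $0<\theta\le1/(8K_{\max})$. Convexity of the scalar exponential and Lemma 3, applied to $\theta F$, give

$$\mathbb Ee^{\theta n\|\hat P-P\|/s}\le\frac1s\sum_{j=1}^s\mathbb E\operatorname{tr}e^{\theta S_j}\le4Ne^{4\theta^2\bar\lambda n/s}.$$

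An empty sum has $\operatorname{tr}e^{\theta S_j}=2N$, so this includes the case $n<s$.

Put $\ell=\log(4N/\delta)$ and choose $1/\theta=8K_{\max}+2\sqrt{n\bar\lambda/(s\ell)}$. By Markov's inequality, with probability at least $1-\delta$,

$$\|\hat P-P\|\le4\theta\bar\lambda+\frac{s\ell}{n\theta}\le4\sqrt{\frac{s\bar\lambda\ell}{n}}+\frac{8sK_{\max}\ell}{n}\le\varepsilon.$$

*Step 3: Truncation.* By Assumption 1, the densities $p(\cdot|x)$ span a space of dimension at most $r$. So do the vectors $g(x)=\int\tilde\Phi(y)p(y|x)dy$. Hence $P=\int\Phi(x)g(x)^T\pi(x)dx$ has rank at most $r$, and Eckart–Young–Mirsky gives $\|\hat P-\tilde P\|\le\|\hat P-P\|$. Since $P-\tilde P$ has rank at most $2r$,

$$\|P-\tilde P\|_F\le\sqrt{2r}\,\|P-\tilde P\|\le2\sqrt{2r}\,\|\hat P-P\|.\tag{3}$$

*Step 4: Equality of the two norms.* Let $\mathcal M$ be the span of the matrices $\Phi(x)\tilde\Phi(y)^T$ for $x,y\in\Omega$. The linear map $M\mapsto\Phi(\cdot)^TM\tilde\Phi(\cdot)$ sends $\Phi(x)\tilde\Phi(y)^T$ to $K(x,\cdot)\otimes\tilde K(y,\cdot)$. Two such matrices have Frobenius inner product $K(x,x')\tilde K(y,y')$, which is also the inner product of their images. The map is therefore an isometry from $\mathcal M$ into $\mathcal H\times\tilde{\mathcal H}$.

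A matrix lies in $\mathcal M$ exactly when its columns lie in $\operatorname{span}\Phi(\Omega)$ and its rows lie in $\operatorname{span}\tilde\Phi(\Omega)$. This holds for $P$ and $\hat P$. It also holds for $\tilde P$, because truncating an SVD enlarges neither the column space nor the row space. Thus

$$\|\mu_p-\hat\mu_p\|_{\mathcal H\times\tilde{\mathcal H}}=\|P-\tilde P\|_F.$$

Together with Step 2 and (3), this proves the theorem. $\square$

## B Proofs for Section 3

### B.1 Proof of Theorem 2

Put $R=\Lambda^{-1/2}P\tilde\Lambda^{-1/2}$, which has rank at most $r$. By Assumption 2, expansion in the orthonormal features gives $p(y|x)=\Upsilon(x)^TR\,\tilde\Upsilon(y)$. On the event $\|\hat P-P\|\le\varepsilon$, Eckart–Young–Mirsky gives

$$\|R-\tilde R\|\le2\|R-\hat R\|\le\frac{2\varepsilon}{\sqrt{\rho_N\tilde\rho_N}}.$$

Fix $x,z\in\Omega$ and let $w=\Upsilon(x)-\Upsilon(z)$, so that $\|w\|\le2\sqrt{L_{\max}}$. The entries of $\tilde\Upsilon$ are orthonormal in $L^2$, and $\hat V$ has orthonormal columns. Hence

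$$\|p(\cdot|x)-p(\cdot|z)\|_{L^2}=\|R^Tw\|,\qquad\|\hat\Psi(x)-\hat\Psi(z)\|=\|\tilde R^Tw\|.$$

These numbers differ by at most $\|R-\tilde R\|\,\|w\|$, which proves the first bound. The second follows from

$$\|p(\cdot|\cdot)-\hat p(\cdot|\cdot)\|_{L^2(\pi)\times L^2}=\|R-\tilde R\|_F\le\sqrt{2r}\,\|R-\tilde R\|.\qquad\square$$
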